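\documentclass[11pt,a4paper,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}_3}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\lm}{\mathsf{n}}
\newcommand{\vt}{\vartheta}

\title{Inference for L\'evy-driven graph supOU processes on growing networks: Optimal rates under short and long memory}
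\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article develops generalised method of moments inference for graph supOU processes with no restriction on the number $d$ of nodes relative to the number $N$ of observation times. The existing theory gives asymptotic normality at rate $\sqrt N$ for a fixed graph and short memory. We construct an estimator of the memory and network parameters, and prove a risk bound and a quantitative central limit theorem whose constants do not depend on the graph. Both hold under short and long memory, need four moments, and leave the mean and covariance matrix of the noise unknown. If the noise is weakly dependent across nodes, the memory parameter is estimated at rate $\sqrt{Nd}$ on every directed or undirected graph, and this rate is minimax optimal. For the network parameter on a $k$-regular graph, the estimator attains the optimal rate $\sqrt{Nd/k}$.
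\end{abstract}
\emph{MSC classes:} 62M10, 62F12, 62C20, 60F05, 60G10, 60E07.

\section{Introduction}
Network time series models describe many series by a few common parameters, so a larger network should allow more precise estimation. For short-memory network autoregressions, limit theory with a growing number of nodes has been developed by Zhu et al.\ \cite{Zhu}, Yin et al.\ \cite{YSM} and Armillotta and Fokianos \cite{AF}. The spatial literature shows that the shape of the graph matters: dense graphs slow down the estimation of network effects \cite{Lee,HL}, and hubs need separate treatment \cite{LYY}. Under long memory, Boetti et al.\ \cite{BNK} fit fractional network models by Gaussian likelihood. In panels without a graph, pooling improves the rate for a common memory parameter, although bias can restrict the relative growth of the two sample sizes \cite{RV,EV}.

In continuous time, superpositions of Ornstein--Uhlenbeck (supOU) processes were introduced by Barndorff-Nielsen \cite{Bar01} and extended to the multivariate case in \cite{BS}. For univariate supOU processes, the generalised method of moments (GMM) estimator is consistent \cite{STW} and, under short memory, asymptotically normal \cite{CS}. Building on the graph OU process of \cite{CV}, Mehta and Veraart \cite{MV} defined graph supOU processes. Their principal model has a memory parameter $\alpha>1$, with long memory for $\alpha<2$, and a network parameter $c$. Their main result \cite[Theorem 3.6 and Remark 3.7]{MV} states that a GMM estimator is asymptotically normal at rate $\sqrt N$, provided that the noise has $4+\delta$ moments and
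\begin{equation}\label{eq:old}
\alpha>2\Bigl(1+\frac1\delta\Bigr)\frac{3+\delta}{2+\delta}.
\end{equation}
The number $d$ of nodes is fixed in that result, as is the number of series in the recent work \cite{ChV} on edge-indexed graph OU dynamics. We know of no theory for graph supOU processes with growing $d$. There are three obstacles. The noise has $d(d+3)/2$ unknown first and second moments. Identification has to hold uniformly over graphs. Finally, the normalised adjacency matrix can have a large norm, for instance $\sqrt{d-1}$ for a star.

We introduce new moment conditions that overcome these obstacles, and obtain the following results.
\begin{enumerate}
\item A risk bound and a quantitative central limit theorem hold for all $\alpha>1$ under four moments, with constants independent of $N$, $d$ and the graph (Theorems \ref{th:risk} and \ref{th:AN}). Identifiability and the rank condition are proved uniformly in the graph.
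\item For noise that is weakly dependent across nodes, the rate for $\alpha$ is $\sqrt{Nd}$ on every graph. Asymptotic normality needs no relation between $N$ and $d$. On bounded-degree graphs it holds even for a fixed, sufficiently large $N$ (Corollary \ref{cor:main}).
\item The rate for $\alpha$ is minimax optimal on every graph. The rate for $c$ is optimal on regular and bounded-degree graphs, among others (Theorem \ref{th:lower}).
\item The normal approximation extends to entries of the noise covariance matrix and, for $\alpha>2$, of the noise mean (Theorem \ref{th:rest}).
\end{enumerate}

Several of our devices are classical. Taking increments to weaken dependence is standard, see e.g.\ \cite{IL}. Lagged differences were used as instruments in \cite{AH}, and powers of a network matrix in \cite{KP}. Our change of coordinates is Rota's similarity construction \cite{Rota}. The normal approximation is a finite-dimensional form of the Malliavin--Stein arguments of \cite{NP,PZ}. The main new steps are the uniform identification inequality in Proposition \ref{prop:ident} and the graph-free variance and information bounds in the appendix.

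Section \ref{sec:model} recalls the model and defines the effective dimensions that govern the rates. Section \ref{sec:est} introduces the estimator, proves identifiability and states the main results. Section \ref{sec:concl} lists open questions, and Appendix \ref{app} contains the asymptotic theory.

\section{Graph supOU processes on large networks}\label{sec:model}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm, and $A\preceq B$ if $B-A$ is positive semidefinite. We fix a sampling interval $\Delta>0$ and the parameter set
\[
\Theta=[\underline\alpha,\overline\alpha]\times[-\bar c,\bar c],\qquad 1<\underline\alpha<\overline\alpha<\infty,\quad 0<\bar c<1,
\]
for $\vt=(\alpha,c)^\top$. The true value is $\vt_0=(\alpha_0,c_0)^\top\in\Theta$. We also fix $R\in(1,1/\bar c)$ and set
\[
\eta=1-\bar cR,\qquad R_1=(R+1/\bar c)/2,\qquad \chi=R^2/(R^2-1).
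\]
The letter $C$ denotes finite positive constants that depend only on $\Theta,\Delta,R$ and on the number $K\ge1$ in the assumptions below. In particular, they never depend on $N$, $d$ or the graph. We write $x\asymp y$ if $y/C\le x\le Cy$.

For random vectors, or their laws, let $\dist(U,U')=\sup_\varphi|\E\varphi(U)-\E\varphi(U')|$. The supremum is over all $\varphi\in C^3$ that are bounded by one, together with their partial derivatives up to order three.

Let $\mathcal W$ be the Banach algebra of complex power series $a(z)=\sum_{k\ge0}a_{[k]}z^k$ with $\|a\|_R=\sum_k|a_{[k]}|R^k<\infty$. If a matrix $S$ satisfies $\|S\|\le R$, then $\|a(S)\|\le\|a\|_R$. For $u\ge0$ and $|c|\le\bar c$,
\begin{equation}\label{eq:exp}
\|e^{-u(1+cz)}\|_R\le e^{-\eta u},\qquad \|e^{u(1+cz)}\|_R\le e^{2u}.
\end{equation}

\subsection{L\'evy bases and the Gamma model}
Consider a known graph with adjacency matrix $(a_{ij})$, and let $n_i=\max\{1,\sum_ja_{ji}\}$. The matrix $P$ with entries $P_{ij}=a_{ji}/n_i$ is the matrix $\bar{\mathbf A}^\top$ of \cite{MV}. Our proofs use only that
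\begin{equation}\label{eq:rows}
\max_i\sum_j|P_{ij}|\le1,
\end{equation}
so the graph may be directed or weighted.

Let $\pi_\alpha$ be the law with density $p_\alpha(\theta)=\theta^{\alpha-1}e^{-\theta}/\Gamma(\alpha)$. Let $\Lambda$ be an $\R^d$-valued L\'evy basis on $(0,\infty)\times\R$ with generating quadruple $(\gamma_L,\Sigma,\nu,\pi_\alpha)$. That is, $\Lambda$ is independently scattered, and $\Lambda(B)$ is infinitely divisible with triplet $(\gamma_L,\Sigma,\nu)$ multiplied by $\int_B\pi_\alpha(d\theta)ds$. The graph supOU process is
\begin{equation}\label{eq:X}
X_t=\int_0^\infty\!\!\int_{-\infty}^te^{-\theta(t-s)(I+cP)}\Lambda(d\theta,ds),\qquad t\in\R .
\end{equation}
Put $\mu_L=\gamma_L+\int_{\|x\|>1}x\,\nu(dx)$ and $\sigma_L^2=\Sigma+\int xx^\top\nu(dx)$. The following assumption is always in force.

\begin{assumption}\label{as:basic}
We have $\int\|x\|^4\nu(dx)<\infty$ and $P\sigma_L^2\ne0$.
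\end{assumption}

The second condition cannot be dropped: without it, $X-\E X$ does not depend on $c$. Since $\int\theta^{-1}\pi_\alpha(d\theta)<\infty$, the process \eqref{eq:X} exists and is stationary \cite[Theorem 3.1]{BS}.

We use one standard fact about L\'evy bases \cite{RR,BS}. For a deterministic, $\Lambda$-integrable, matrix-valued kernel $k$, the vector $\int k\,d\Lambda$ is infinitely divisible. Its Gaussian covariance is $\iint k\Sigma k^\top\pi_\alpha(d\theta)ds$, and its L\'evy measure is the image of $\pi_\alpha(d\theta)\,ds\,\nu(dx)$ under $(\theta,s,x)\mapsto k(\theta,s)x$.

\subsection{Coordinates adapted to the graph}
Following Rota \cite{Rota}, we define the known matrices
\[
H=\sum_{k\ge0}R^{-2k}P^k(P^k)^\top,\qquad S=H^{-1/2}PH^{1/2}.
\]
Passing from $X$ to $H^{-1/2}X$ replaces $P$ by the matrix $S$, whose norm is bounded. By \eqref{eq:rows}, this change retains a fixed fraction of the total variance of isotropic noise.

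\begin{proposition}\label{prop:H}
We have $\|S\|\le R$, $H\succeq I$, $H_{ii}\le\chi$ for all $i$, and $\tr H^{-1}\ge d/\chi$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:H}]
Each row of $P^k$ has $\ell^1$-norm, and hence Euclidean norm, at most one. So the series converges and $H_{ii}\le\chi$. The identity $H=I+R^{-2}PHP^\top$ gives $H\succeq I$ and $SS^\top\preceq R^2I$. Finally, $\tr H^{-1}\ge d^2/\tr H$.
\end{proof}

Two numbers will describe how informative the graph is about $c$:
\[
d^-=\tr(P^\top H^{-1}P),\qquad d^+=\tr(PHP^\top)=R^2(\tr H-d).
\]
They satisfy $d^-\le\|P\|_F^2\le d^+\le\chi d$.

\begin{example}\label{ex:graphs}\normalfont
Suppose that every node has an incoming edge, so that $\|P\|_F^2=\sum_in_i^{-1}$.
\begin{enumerate}
\item[(a)] There is a unit vector $v$ with $v^\top P=v^\top$. Then $v^\top Hv=\chi$, and $1=\|v^\top H^{1/2}H^{-1/2}P\|^2\le\chi d^-$. So $d^-\ge1/\chi$ for every such graph.
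\item[(b)] For an undirected graph, $\diag(n_i^{1/2})P\diag(n_i^{-1/2})$ is symmetric with norm at most one. Hence $\|H\|\le\chi\max_in_i/\min_in_i$. If the degrees are comparable, then $d^-$ and $d^+$ are both of order $\sum_in_i^{-1}$. For a $k$-regular graph this is $d/k$.
\item[(c)] If all in- and out-degrees are at most $b$, then $\|P\|^2\le b$ and $\|P\|_F^2\ge d/b$. The Cauchy--Schwarz inequality gives $\|P\|_F^4\le d^-\|P\|^2\tr H$. Hence $d/(\chi b^3)\le d^-\le d^+\le\chi d$.
\end{enumerate}
\end{example}

\subsection{Effective dimensions}
Let $\Sigma_H=H^{-1/2}\sigma_L^2H^{-1/2}$, and let $\nu_H$ be the image of $\nu$ under $x\mapsto H^{-1/2}x$.

\begin{definition}
Let $\kappa$ be the smallest number such that
\[
\Sigma_H\preceq\kappa I,\qquad \int\|x\|^2xx^\top\nu_H(dx)\preceq\kappa\Sigma_H .
\]
For $j=0,1$, put $\tau_j=\|S^j\Sigma_H^{1/2}\|_F^2$ and $d_j=\tau_j/\kappa$. We call $d_0$ and $d_1$ the effective dimensions. The Lindeberg modulus $\omega(\epsilon)$ is the smallest number such that
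\[
\int\min\{1,\epsilon\|x\|^2/\kappa\}\,\|x\|^2xx^\top\nu_H(dx)\preceq\omega(\epsilon)\,\kappa\,\Sigma_H .
\]
\end{definition}

The measure $\nu_H$ is carried by the range of $\Sigma_H$. Assumption \ref{as:basic} therefore implies that $0<\kappa<\infty$ and that $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$. Moreover, $0<\tau_1\le R^2\tau_0$ and $d_0\le d$.

Our two main theorems allow any dependence between the components of the noise. The fastest rates arise under the following weak dependence condition.

\begin{assumption}\label{as:weak}
We have $K^{-1}I\preceq\sigma_L^2\preceq KI$ and $\int\|x\|^2xx^\top\nu(dx)\preceq KI$.
\end{assumption}

It holds if the components of $\Lambda$ are independent, with bounded fourth cumulants and with variances bounded above and below. It also holds for images of such bases under matrices that are bounded and have a bounded inverse.

\begin{proposition}\label{prop:eff}
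Under Assumption \ref{as:weak}, $\kappa\asymp1$, $\tau_0\asymp d_0\asymp d$ and $\tau_1\asymp d_1\asymp d^-$. If also
\begin{equation}\label{eq:delta}
\int\|x\|^{2+\delta}xx^\top\nu(dx)\preceq KI\quad\text{for some }\delta\in(0,2],
\end{equation}
then $\omega(\epsilon)\le C\epsilon^{\delta/2}$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:eff}]
We have $K^{-1}H^{-1}\preceq\Sigma_H\preceq KH^{-1}$. Thus $\tau_0\asymp\tr H^{-1}\asymp d$ and $\tau_1\asymp d^-$. Since $\|H^{-1/2}x\|\le\|x\|$,
\[
\int\|x\|^2xx^\top\nu_H(dx)\preceq KH^{-1}\preceq K^2\Sigma_H .
\]
Hence $\tau_0/d\le\kappa\le K^2$. The same argument, with $\min\{1,y\}\le y^{\delta/2}$, bounds $\omega$.
\end{proof}

\section{Parameter estimation on growing networks}\label{sec:est}
We observe $X_\Delta,\dots,X_{N\Delta}$. The whole triplet $(\gamma_L,\Sigma,\nu)$ is unknown.

\subsection{Moment conditions free of the noise parameters}
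Define the transformed increments $Z_t=H^{-1/2}(X_{(t+1)\Delta}-X_{t\Delta})$, for $1\le t\le N-1$, and the functions
\[
r_h(z;\vt)=\bigl(1+h\Delta(1+cz)\bigr)^{1-\alpha}\quad(h\ge0),\qquad
\gamma_h=2r_h-r_{h-1}-r_{h+1}\quad(h\ge1).
\]
For $|z|\le R_1$, the real part of $1+h\Delta(1+cz)$ is at least $1+h\Delta(1-\bar cR_1)$. So $r_h$ and its $\vt$-derivatives up to order two are holomorphic in $z$ and bounded there, uniformly in $h$ and $\vt$. If $\partial$ is any $\vt$-derivative of order $0$, $1$ or $2$, Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
|(\partial\gamma_h)_{[k]}|\le CR_1^{-k},\qquad\text{and}\quad(\partial\gamma_h)_{[0]}=0\ \text{ if $\partial$ involves $c$.}
\end{equation}

As in \cite{MV}, the process $Y=H^{-1/2}X$ has $\cov(Y_{h\Delta},Y_0)=r_h(S;\vt_0)V$, where
\begin{equation}\label{eq:V}
V=\var(Y_0)=\frac1{\alpha_0-1}\int_0^\infty e^{-u(I+c_0S)}\Sigma_He^{-u(I+c_0S)^\top}du .
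\end{equation}
Hence $\E Z_{t+h}Z_t^\top=\gamma_h(S;\vt_0)V$ for $h\ge1$. Functions of $S$ commute, so comparing two lags eliminates the unknown matrix $V$.

Let $m\le N/2-1$ and $n=N-1-m\ge N/2$. For $1\le h<l\le m$ and $0\le j\le m$, define
\begin{equation}\label{eq:f}
f_{N,hlj}(\vt)=\frac{2^{-l-j}}{n}\sum_{t=1}^n(R^{-j}S^jZ_t)^\top\bigl[\gamma_l(S;\vt)Z_{t+h}-\gamma_h(S;\vt)Z_{t+l}\bigr].
\end{equation}
The factors $2^{-l-j}$ sum to at most $2$ over all $(h,l,j)$, which makes our constants independent of $m$. Let $f_N(\vt)$ be the vector with components \eqref{eq:f}, and let $g(\vt)=\E f_N(\vt)$. Then
\begin{equation}\label{eq:g}
\begin{split}
g_{hlj}(\vt)&=2^{-l}(2R)^{-j}\tr\bigl(\rho_{hl}(S)V(S^j)^\top\bigr),\\
\rho_{hl}&=\gamma_l(\cdot;\vt)\gamma_h(\cdot;\vt_0)-\gamma_h(\cdot;\vt)\gamma_l(\cdot;\vt_0).
\end{split}
\end{equation}
In particular, $g(\vt_0)=0$ exactly, for all $N$ and $d$. The GMM estimator $\hat\vt=(\hat\alpha,\hat c)^\top$ is any measurable minimiser of $f_N(\vt)^\top Wf_N(\vt)$ over $\Theta$.

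For $x_0,x_1>0$, let $T(x_0,x_1)$ be the diagonal matrix whose entry at $(h,l,j)$ is $x_{j\wedge1}$. Put $T=T(\tau_0,\tau_1)$.

\begin{assumption}\label{as:W}
The weight matrix $W$ is deterministic and symmetric, and $\widetilde W=T^{1/2}WT^{1/2}$ satisfies $K^{-1}I\preceq\widetilde W\preceq KI$.
\end{assumption}

Under Assumption \ref{as:weak}, the matrix $W=T(d,d^-)^{-1}$ qualifies, with a larger $K$, and it depends on the graph alone. For general noise one can use the data-driven weight
\begin{equation}\label{eq:What}
\widehat W=T(\hat\tau_0,\hat\tau_1)^{-1},\qquad\hat\tau_j=\frac1n\sum_{t=1}^n\|S^jZ_t\|^2,
\end{equation}
with an arbitrary convention if $\hat\tau_1=0$.

\subsubsection{Parameter identifiability}
For $a\in\mathcal W$, put $|a|_V=\|a(S)V^{1/2}\|_F$. By \eqref{eq:exp}, the singular values of $e^{-u(I+c_0S)}$ lie in $[e^{-2u},e^{-\eta u}]$. Together with \eqref{eq:V}, this gives
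\begin{equation}\label{eq:semi}
|ab|_V\le\|a\|_R|b|_V,\qquad|1|_V^2\asymp\tau_0,\qquad|z|_V^2\asymp\tau_1,\qquad|R^{-j}z^j|_V^2\le C\tau_{j\wedge1}.
\end{equation}

\begin{proposition}\label{prop:ident}
There is an integer $m_0$, depending only on $\Theta$, $\Delta$ and $R$, such that for all $m\ge m_0$ and all $\vt,\vt_0\in\Theta$,
\[
\|T^{-1/2}g(\vt)\|^2\ge C^{-1}\bigl\{\tau_0(\alpha-\alpha_0)^2+\tau_1(c-c_0)^2\bigr\}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:ident}]
The first two steps involve neither the graph nor the noise. In them we construct an integer $m_1$ and a decomposition
\begin{equation}\label{eq:dec}
\rho_{hl}=(\alpha-\alpha_0)\rho^{(1)}_{hl}+(c-c_0)z\rho^{(2)}_{hl},\qquad|(\rho^{(i)}_{hl})_{[k]}|\le CR_1^{-k},
\end{equation}
such that the two-column matrix $J=(\rho^{(1)}_{hl},\rho^{(2)}_{hl})_{h<l\le m_1}$ has a left inverse over $\mathcal W$ with entries of norm at most $C$. Exchanging $\vt$ and $\vt_0$ changes the sign of $\rho_{hl}$, so for this purpose we may assume $\alpha\le\alpha_0$.

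\emph{Step 1: Full rank at every point of the disc.} Put $\gamma^{(0)}_h=\gamma_h(\cdot;\vt_0)$ and
\begin{align*}
\gamma_h^{(1)}(z)&=\int_0^1\partial_\alpha\gamma_h\bigl(z;\alpha_0+v(\alpha-\alpha_0),c\bigr)dv,\\
\gamma_h^{(2)}(z)&=\int_0^1z^{-1}\partial_c\gamma_h\bigl(z;\alpha_0,c_0+v(c-c_0)\bigr)dv,
\end{align*}
where the singularity at $z=0$ is removable. Then $\gamma_h(\cdot;\vt)=\gamma_h^{(0)}+(\alpha-\alpha_0)\gamma_h^{(1)}+(c-c_0)z\gamma_h^{(2)}$. So \eqref{eq:dec} holds with $\rho_{hl}^{(i)}=\gamma_l^{(i)}\gamma_h^{(0)}-\gamma_h^{(i)}\gamma_l^{(0)}$, since these functions are uniformly bounded on $|z|\le R_1$.

Fix $|z|\le R$. We claim that the three sequences $(\gamma_h^{(i)}(z))_{h\ge1}$ are linearly independent over $\mathbb C$. The numbers $x=1/(\Delta(1+cz))$ and $x_0=1/(\Delta(1+c_0z))$ have positive real parts. With
\[
w_{\alpha,x}(u)=x^{\alpha-1}u^{\alpha-2}e^{-xu}/\Gamma(\alpha-1),
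\]
we have $r_h(z;\vt)=\int_0^\infty e^{-hu}w_{\alpha,x}(u)du$. Thus $(\gamma_h(z;\vt))_{h\ge1}$ is the image of $w_{\alpha,x}$ under the linear map
\[
w\mapsto\Bigl(-\int_0^\infty e^{-(h-1)u}(1-e^{-u})^2w(u)\,du\Bigr)_{h\ge1}.
\]
This map is injective on $L^1(0,\infty)$, by the Weierstrass approximation theorem in the variable $e^{-u}$. Our three sequences are the images of the following functions:
\begin{itemize}
\item $w^{(0)}=w_{\alpha_0,x_0}$;
\item $w^{(1)}=(w_{\alpha,x}-w_{\alpha_0,x})/(\alpha-\alpha_0)$, read as a derivative if $\alpha=\alpha_0$;
\item $w^{(2)}$, which is a non-zero multiple of $w_{\alpha_0,x}-w^{(0)}$ if $x\ne x_0$, and of $((\alpha_0-1)/x_0-u)w^{(0)}$ if $x=x_0$.
\end{itemize}
As $u\downarrow0$, the ratio $w^{(1)}/w^{(0)}$ is unbounded. Indeed, it has exact order $u^{\alpha-\alpha_0}$ if $\alpha<\alpha_0$, and $|\log u|$ if $\alpha=\alpha_0$. The ratio $w^{(2)}/w^{(0)}$ is bounded near zero and is not constant. This proves the claim.

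The non-vanishing of a $3\times3$ minor is an open condition, and the set of $(\vt,\vt_0,z)$ with $\alpha\le\alpha_0$ and $|z|\le R$ is compact. So there is an $m_1$ for which the vectors $(\gamma_h^{(i)}(z))_{h\le m_1}$, $i=0,1,2$, are always independent. If $J(z)(s_1,s_2)^\top=0$, then $s_1\gamma^{(1)}(z)+s_2\gamma^{(2)}(z)$ is a multiple of $\gamma^{(0)}(z)$ in $\mathbb C^{m_1}$, which forces $s_1=s_2=0$. Hence $J(z)$ has rank two.

\emph{Step 2: A bounded left inverse.} The characters of $\mathcal W$ are the evaluations at points $|z|\le R$. The $2\times2$ minors of $J$ have no common zero there, so no maximal ideal contains them all. Some $\mathcal W$-linear combination of them therefore equals one. Cramer's rule then yields a matrix $L$ over $\mathcal W$ with $LJ=I_2$.

The entries of $J$ depend continuously on $(\vt,\vt_0)$ in the norm of $\mathcal W$. For the matrix $J'$ at nearby parameters, $LJ'$ is thus invertible by a Neumann series, and $(LJ')^{-1}L$ is a left inverse with locally bounded norm. Compactness gives a uniform bound.

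\emph{Step 3: Finitely many instruments suffice.} Let $\beta^2=\tau_0(\alpha-\alpha_0)^2+\tau_1(c-c_0)^2$. Sums over $h,l$ below run over $h<l\le m_1$. Applying the left inverse to \eqref{eq:dec} expresses both $\alpha-\alpha_0$ and $(c-c_0)z$ as combinations of the $\rho_{hl}$ with bounded coefficients in $\mathcal W$. By \eqref{eq:semi} and \eqref{eq:dec},
\[
\sum_{h,l}|\rho_{hl}|_V^2\asymp\beta^2,\qquad|\rho_{hl}-\rho_{hl}^{\le p}|_V\le C(R/R_1)^p\beta,
\]
where $\rho_{hl}^{\le p}$ is the Taylor polynomial of degree $p$. Its coefficients are real. So we can fix $p$, depending only on $\Theta,\Delta,R$, such that
\[
C^{-1}\beta^2\le\sum_{h,l}\tr\bigl(\rho_{hl}(S)V\rho^{\le p}_{hl}(S)^\top\bigr)
=\sum_{h,l}\sum_{j\le p}2^l(2R)^j(\rho_{hl})_{[j]}\,g_{hlj}(\vt).
\]
The second term of \eqref{eq:dec} has no constant coefficient, and $\tau_1\le R^2\tau_0$. Hence $|(\rho_{hl})_{[j]}|\tau_{j\wedge1}^{1/2}\le C\beta$ for all $j$. For $m\ge m_0:=\max\{m_1,p\}$, the right-hand side is therefore at most $C\beta\|T^{-1/2}g(\vt)\|$.
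\end{proof}

\subsection{GMM on growing networks: Main results}
From now on, $m_0\le m\le N/2-1$. The value of $m_0$ need not be known, since the choice $m=\lfloor N/2\rfloor-1$ is admissible for every $N\ge2m_0+2$. The four theorems below are proved in Appendix \ref{app}.

\begin{theorem}[Consistency with rates]\label{th:risk}
Under Assumptions \ref{as:basic} and \ref{as:W}, for every graph and every $\vt_0\in\Theta$,
\[
\E(\hat\alpha-\alpha_0)^2\le\frac{C}{Nd_0},\qquad\E(\hat c-c_0)^2\le\frac C{Nd_1}.
\]
\end{theorem}

To state the central limit theorem, put $D_N=\diag(\sqrt{Nd_0},\sqrt{Nd_1})$ and
\[
\overline F=\frac{\partial g}{\partial\vt^\top}(\vt_0),\qquad
M=(\overline F^\top W\overline F)^{-1}\overline F^\top W,\qquad
\Omega=D_NM\var\bigl(f_N(\vt_0)\bigr)M^\top D_N .
\]

\begin{theorem}[Asymptotic normality]\label{th:AN}
Suppose that Assumptions \ref{as:basic} and \ref{as:W} hold, and that $\vt_0$ has distance at least $1/K$ from the boundary of $\Theta$. Then $\overline F$ has rank two, $\|\Omega\|\le C$, and
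\[
\dist\bigl(D_N(\hat\vt-\vt_0),\,\mathrm N(0,\Omega)\bigr)\le C\bigl(\epsilon+\omega(\epsilon)\bigr),\qquad\epsilon=(Nd_1)^{-1/2}.
\]
The same bound holds for the estimator with the data-driven weight \eqref{eq:What}, where $\Omega$ is computed from $W=T(\E\hat\tau_0,\E\hat\tau_1)^{-1}$.
\end{theorem}

The next result bounds the risk of all estimators from below, and also bounds $\Omega$ from below. For invertible $\sigma_L^2$ with positive square root $\sigma_L$, put
\[
\bar d_j=\sup_{k\ge0}R^{-2k}\|\sigma_L^{-1}P^{k+j}\sigma_L\|_F^2,\qquad j=0,1 .
\]

\begin{theorem}[Optimality]\label{th:lower}
Let $\sigma_L^2$ be invertible.
\begin{enumerate}
\item[(i)] Let $\Lambda$ be Gaussian, with $\mu_L=0$ and $\sigma_L^2$ known. On any segment of length $r$ in $\Theta$ parallel to the $\alpha$-axis, every estimator of $\alpha$ has maximal mean squared error at least $(CN\bar d_0+40r^{-2})^{-1}$. The corresponding statement holds for $c$, with $\bar d_1$ in place of $\bar d_0$.
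\item[(ii)] In the setting of Theorem \ref{th:AN}, with or without jumps, $\Omega\succeq C^{-1}\diag(d_0/\bar d_0,\,d_1/\bar d_1)$.
\end{enumerate}
\end{theorem}

For Gaussian noise with $\sigma_L^2=H$, we have $\bar d_j=\|S^j\|_F^2=d_j$. So on every graph with $Nd^-\ge1$ there is a noise for which both bounds of Theorem \ref{th:risk} are sharp. For weakly dependent noise, the results take the following explicit form.

\begin{corollary}\label{cor:main}
Suppose that Assumptions \ref{as:basic} and \ref{as:weak} hold, and take $W=T(d,d^-)^{-1}$.
\begin{enumerate}
\item[(i)] We have $\E(\hat\alpha-\alpha_0)^2\le C/(Nd)$ and $\E(\hat c-c_0)^2\le C/(Nd^-)$. Up to constants, the first bound is minimax optimal on every graph. The second is optimal if $d^+\le Kd^-$ and $Nd^-\ge1$.
\item[(ii)] Fix an interior point $\vt_0$ of $\Theta$. Consider any sequence of graphs, L\'evy bases and sample sizes that also satisfy \eqref{eq:delta}, with $K$ and $\delta$ fixed, and for which $Nd^-\to\infty$. Then
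\[
\sqrt{Nd}\,(\hat\alpha-\alpha_0)/s\xrightarrow{d}\mathrm N(0,1),\qquad\text{where } s^2=\Omega_{11}\,d/d_0\asymp1 .
\]
If $d^+\le Kd^-$, then also $\Omega^{-1/2}D_N(\hat\vt-\vt_0)\xrightarrow{d}\mathrm N(0,I_2)$.
\end{enumerate}
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:main}]
We have $\bar d_j\le K^2\sum_kR^{-2k}\|P^{k+j}\|_F^2$. Hence $\bar d_0\le K^2\chi d$ and $\bar d_1\le K^2d^+$. Now combine Proposition \ref{prop:eff} with Theorems \ref{th:risk}--\ref{th:lower}. For (ii), argue along subsequences on which $\Omega$ and $d/d_0$ converge.
\end{proof}

For all graphs in Example \ref{ex:graphs}, the condition $Nd^-\to\infty$ holds as soon as $N\to\infty$, however fast $d$ grows. For bounded degrees it holds as soon as $Nd\to\infty$. With $\delta=2$, the error in Theorem \ref{th:AN} is of order at most $(Nd^-)^{-1/2}$.

It remains to estimate the moments of the noise. Since $|r_1(z;\vt)|\le1-1/C$ for $|z|\le R_1$, we can expand
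\[
(\alpha-1)\frac{2+c(z+z')}{2-r_1(z;\vt)-r_1(z';\vt)}=\sum_{k,l\ge0}\lambda_{kl}(\vt)z^kz'^{\,l}.
\]
Put $\Psi_\vt(B)=\sum_{k,l}\lambda_{kl}(\vt)H^{1/2}S^kB(S^l)^\top H^{1/2}$ and $\widehat B=n^{-1}\sum_{t\le n}Z_tZ_t^\top$. With $\overline X$ the sample mean, define
\[
\hat\sigma_L^2=\Psi_{\hat\vt}(\widehat B),\qquad\hat\mu_L=(\hat\alpha-1)(I+\hat cP)\overline X .
\]

\begin{theorem}[The noise parameters]\label{th:rest}
Let $N\to\infty$, with $d$ arbitrary. Suppose that Assumption \ref{as:weak} and the conditions of Theorem \ref{th:AN} hold with a fixed $K$, that $d^-\ge1/K$, and that $\omega(N^{-1/2})\to0$. Append to $D_N(\hat\vt-\vt_0)$ a fixed number of entries of $\sqrt N(\hat\sigma_L^2-\sigma_L^2)$. If $\alpha_0\ge2+1/K$ and $\max_i|\mu_{L,i}|\le K$, append also a fixed number of entries of $\sqrt N(\hat\mu_L-\mu_L)$. Then the distance $\dist$ between the resulting vector and a centred normal law, with bounded covariance matrix depending on $N$, tends to zero.
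\end{theorem}

\begin{remark}[Comparison with the fixed-graph theory]\normalfont
For a fixed graph and a fixed L\'evy basis, $d_0$ and $d_1$ are constants, and $\omega(\epsilon)\to0$ automatically. Theorem \ref{th:AN} then needs only $\alpha_0>1$ and four moments, in place of \eqref{eq:old} and $4+\delta$ moments. If $\sigma_L^2$ is invertible, Theorem \ref{th:rest} adds $\sigma_L^2$ for all $\alpha_0>1$, and $\mu_L$ for all $\alpha_0>2$. These statements concern the moment function \eqref{eq:f}, and we do not claim them for the moment function of \cite{MV}. The latter contains the sample mean, and averages of long-memory supOU processes converge more slowly than $N^{-1/2}$, see \cite{GLT}.
\end{remark}

\section{Conclusion and outlook}\label{sec:concl}
GMM inference for graph supOU processes can be carried out uniformly over all networks, under both short and long memory. With weakly dependent noise, the information about $\alpha$ is of order $Nd$ whatever the graph, while the information about $c$ depends on its shape.

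Some questions remain. We have treated the Gamma specification only, and we make no claim about $\hat\mu_L$ when $\alpha\le2$. The threshold $m_0$ and the constants come from compactness and are not explicit. Under Assumption \ref{as:weak}, our upper and lower bounds for $c$ do not match on graphs with large hubs, where $d^+/d^-$ is unbounded. Finally, the estimation of $\Omega$ and the efficient choice of $W$ for growing $d$ deserve further study.

\appendix
\section{GMM framework and dimension-free asymptotic theory}\label{app}
We write $\bZ=(Z_1^\top,\dots,Z_{N-1}^\top)^\top$. This is a centred infinitely divisible vector. Its covariance matrix is denoted by $\bG$ and its L\'evy measure by $\lm_Z$.

\subsection{Weak dependence of the increments}
The increments inherit the bounds that define $\kappa$ and $\omega$, whatever the value of $\alpha_0$.

\begin{lemma}\label{lem:inc}
We have $\|\bG\|\le C\kappa$ and, for every $\epsilon>0$,
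\begin{equation}\label{eq:inc}
\begin{split}
\int\|y\|^2yy^\top\lm_Z(dy)&\preceq C\kappa\bG,\\
\int\min\{1,\epsilon\|y\|^2/\kappa\}\|y\|^2yy^\top\lm_Z(dy)&\preceq C\omega(\epsilon)\kappa\bG .
\end{split}
\end{equation}
Moreover, for all matrices $A,A'$ of the same size,
\begin{equation}\label{eq:var}
\var\bigl((A\bZ)^\top A'\bZ\bigr)\le C\kappa\|A'\|^2\,\E\|A\bZ\|^2 .
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:inc}]
Let $G_t(\theta,s)=e^{-\theta(t\Delta-s)(I+c_0S)}\mathbf 1_{\{s\le t\Delta\}}$. Then $Z_t$ is the integral of $k_t=G_{t+1}-G_t$ against $H^{-1/2}\Lambda$. By \eqref{eq:exp}, the function $u\mapsto e^{-u(I+c_0S)}\mathbf 1_{\{u\ge0\}}$ has total variation at most $b=1+2/\eta$. Hence
\[
\sum_{t\in\mathbb Z}\|k_t(\theta,s)\|\le b\quad\text{for all }\theta,s,\qquad
\iint\|k_t(\theta,s)\|\,ds\,\pi_{\alpha_0}(d\theta)\le\Delta b .
\]
The second bound follows from the first by splitting the $s$-axis into intervals of length $\Delta$. For $v=(v_t)_t$, the Cauchy--Schwarz inequality gives
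\[
v^\top\bG v\le\kappa\iint\Bigl\|\sum_tk_t^\top v_t\Bigr\|^2ds\,d\pi_{\alpha_0}\le\kappa b\sum_t\|v_t\|^2\iint\|k_t\|\,ds\,d\pi_{\alpha_0}\le\kappa\Delta b^2\|v\|^2 .
\]
Let $k$ be the matrix obtained by stacking the $k_t$. The jumps of $\bZ$ are $y=kx$, with $\|y\|\le b\|x\|$, and $\bG=\iint k\Sigma_Hk^\top ds\,d\pi_{\alpha_0}$. So \eqref{eq:inc} follows from the definitions of $\kappa$ and $\omega$. In particular, $\bZ$ has four moments.

For symmetric $B$, the expansion in cumulants gives
\begin{equation}\label{eq:cum}
\var(\bZ^\top B\bZ)=2\|\bG^{1/2}B\bG^{1/2}\|_F^2+\int(y^\top By)^2\lm_Z(dy).
\end{equation}
Take $B$ to be the symmetric part of $A^\top A'$. The first term is at most $2\|\bG\|\|A'\|^2\tr(A\bG A^\top)$. The second is at most $\|A'\|^2\int\|y\|^2\|Ay\|^2\lm_Z(dy)\le C\kappa\|A'\|^2\tr(A\bG A^\top)$.
\end{proof}

\subsection{Consistency}
Define
\[
\xi(\vt)=(N/\kappa)^{1/2}T^{-1/2}\bigl(f_N(\vt)-g(\vt)\bigr),\qquad
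\zeta=\sup_{\vt\in\Theta}\bigl(\|\xi(\vt)\|+\|\partial_\vt\xi(\vt)\|\bigr).
\]
We use the local parameter $u=D_N(\vt-\vt_0)$, and put $\Phi(u)=(N/\kappa)^{1/2}T^{-1/2}f_N(\vt)$. Then $\hat u=D_N(\hat\vt-\vt_0)$ minimises $\Phi^\top\widetilde W\Phi$, and $\Phi(0)=\xi(\vt_0)$.

\begin{proof}[Proof of Theorem \ref{th:risk}]
By \eqref{eq:semi}, $\E\|R^{-j}S^jZ_t\|^2\le4|R^{-j}z^j|_V^2\le C\tau_{j\wedge1}$. So \eqref{eq:var} gives, for $0\le h\le m$ and $j,k\ge0$,
\begin{equation}\label{eq:mono}
\var\Bigl(\frac1n\sum_{t\le n}(R^{-j}S^jZ_t)^\top S^kZ_{t+h}\Bigr)\le CR^{2k}\kappa\tau_{j\wedge1}/N .
\end{equation}
Expand $\gamma_h$ and $\gamma_l$ in \eqref{eq:f} in powers of $S$. By \eqref{eq:cauchy}, \eqref{eq:mono} and Minkowski's inequality,
\[
(\E\zeta^2)^{1/2}\le C\sum_{h,l,j}2^{-l-j}\sum_{k\ge0}(R/R_1)^k\le C .
\]
Since $\hat u$ is a minimiser, $\|\Phi(\hat u)\|\le K\|\Phi(0)\|$. Proposition \ref{prop:ident} says that $\|u\|\le C\|\Phi(u)-\xi(\vt)\|$. Therefore
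\begin{equation}\label{eq:path}
\|\hat u\|+\|\Phi(\hat u)\|\le C\zeta,
\end{equation}
and $\E\|\hat u\|^2\le C$, as claimed.
\end{proof}

\subsection{Normal approximation for the moment function}
Put $\varsigma(x)=x^2\min\{1,|x|\}$, and note that $\varsigma(x+x')\le8\varsigma(x)+8\varsigma(x')$. In this subsection, constants may also depend on $q$ and $C_0$.

\begin{theorem}\label{th:stein}
For $1\le i\le q$, let
\[
Q_i=(A_i\bZ)^\top A_i'\bZ-\E\bigl[(A_i\bZ)^\top A_i'\bZ\bigr]+U_i,
\]
where $U_i$ is a centred linear function of the sample, with L\'evy measure $\lm_i$. Suppose that, for some $\epsilon>0$ and all $i$,
\begin{equation}\label{eq:cond}
\|A_i'\|\le C_0,\qquad\kappa\,\E\|A_i\bZ\|^2\le C_0,\qquad\kappa\|A_i\|\le C_0\epsilon,\qquad\var U_i\le C_0 .
\end{equation}
Then $\|\var Q\|\le C$ and, with $\ell=\sum_i\int\varsigma\,d\lm_i$,
\[
\dist\bigl(Q,\mathrm N(0,\var Q)\bigr)\le C\bigl(\epsilon+\omega(\epsilon)+\ell\bigr).
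\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:stein}]
Let $B_i$ be the symmetric part of $A_i^\top A_i'$. By \eqref{eq:var}, \eqref{eq:cum} and \eqref{eq:cond},
\begin{equation}\label{eq:B}
\var Q_i\le C,\qquad\tr(B_i\bG B_i\bG)\le C,\qquad\kappa\|B_i\|\le C\epsilon .
\end{equation}

\emph{Step 1: Integration by parts.} The vector $\Xi=(\bZ,U)$ is centred and infinitely divisible, with four moments. Let $\bG_0$ be its Gaussian covariance and $\lm$ its L\'evy measure. We use the identity (cf.\ \cite{ArH})
\begin{equation}\label{eq:ibp}
\E[\Xi^\top G(\Xi)]=\E\tr\bigl(\bG_0\,DG(\Xi)\bigr)+\int x^\top\E[G(\Xi+x)-G(\Xi)]\,\lm(dx).
\end{equation}
For complex exponentials $G$, it follows by differentiating the L\'evy--Khintchine formula. Fourier inversion extends it to smooth vector fields with compact support. Mollification and a smooth cut-off extend it to all $C^1$ fields with $\|DG(x)\|=O(1+\|x\|^2)$, since the fourth moments provide the domination.

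Let $\psi:\R^q\to\R$ be a bounded $C^2$ function whose first and second partial derivatives are bounded by one. For a jump $x=(y,v)$, put
\[
a_i=y^\top B_iy+v_i,\qquad b_i=y^\top B_i\bZ .
\]
Adding the jump changes $Q$ to $Q+a+2b$. Apply \eqref{eq:ibp} to $G(\Xi)=(B_i\bZ,\mathbf e_i)\psi(Q)$, where $\mathbf e_i$ is the $i$th unit vector. The jump integrand equals
\[
(a_i+b_i)\bigl[\psi(Q+a+2b)-\psi(Q)\bigr]+y^\top B_iy\,\psi(Q).
\]
The last term and its Gaussian counterpart add up to $\tr(B_i\bG)\E\psi(Q)$, which accounts for the centring of $Q_i$. A first-order Taylor expansion of $\psi$ therefore gives
\begin{equation}\label{eq:st}
\E[Q_i\psi(Q)]=\sum_j\E[\partial_j\psi(Q)\Upsilon_{ij}]+\mathrm{Rem}_i,
\end{equation}
where
\begin{align*}
\Upsilon_{ij}&=(B_i\bZ,\mathbf e_i)^\top\bG_0(2B_j\bZ,\mathbf e_j)+\int(a_i+b_i)(a_j+2b_j)\,d\lm,\\
|\mathrm{Rem}_i|&\le C\int\E\,\varsigma(\|a\|+\|b\|)\,d\lm
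\le C\ell+C\sum_j\int\bigl[\varsigma(y^\top B_jy)+\E|b_j|^3\bigr]\lm_Z(dy).
\end{align*}

\emph{Step 2: Concentration of $\Upsilon_{ij}$.} Let $w_i=\cov(\bZ,Q_i)$. This is the sum of $\int a_iy\,d\lm$ and the Gaussian covariance of $\bZ$ and $U_i$. Collecting terms gives
\[
\Upsilon_{ij}=2\bZ^\top B_i\bG B_j\bZ+(w_j^\top B_i+2w_i^\top B_j)\bZ+(0,\mathbf e_i)^\top\bG_0(0,\mathbf e_j)+\int a_ia_j\,d\lm .
\]
By the expansion in cumulants, $\E\Upsilon_{ij}=\cov(Q_i,Q_j)$. Now apply \eqref{eq:var} with $A=\bG^{1/2}B_i$ and $A'=\bG^{1/2}B_j$. By \eqref{eq:B},
\[
\var(\bZ^\top B_i\bG B_j\bZ)\le C\kappa^2\|B_j\|^2\tr(B_i\bG B_i\bG)\le C\epsilon^2 .
\]
Also, $\|w_j\|^2\le\|\bG\|\var Q_j\le C\kappa$, so $\var(w_j^\top B_i\bZ)\le C\kappa^2\|B_i\|^2\le C\epsilon^2$. Hence $\E|\Upsilon_{ij}-\cov(Q_i,Q_j)|\le C\epsilon$.

\emph{Step 3: The remainder.} We have $(y^\top B_jy)^2\le C\|y\|^2\|A_jy\|^2$ and $|y^\top B_jy|\le C\epsilon\|y\|^2/\kappa$. So \eqref{eq:inc} gives
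\[
\int\varsigma(y^\top B_jy)\lm_Z(dy)\le C\omega(\epsilon)\kappa\tr(A_j\bG A_j^\top)\le C\omega(\epsilon).
\]
For any vector $w$, Lemma \ref{lem:inc} shows that
\[
\E(w^\top\bZ)^4=3(w^\top\bG w)^2+\int(w^\top y)^4\lm_Z(dy)\le C\kappa\|w\|^2w^\top\bG w .
\]
Take $w=B_jy$, integrate over $y$, and use \eqref{eq:inc} once more. This yields
\[
\int\E b_j^4\,d\lm_Z\le C\kappa^2\|B_j\|^2\tr(B_j\bG B_j\bG)\le C\epsilon^2 .
\]
Since $\int\E b_j^2\,d\lm_Z\le\tr(B_j\bG B_j\bG)\le C$, the Cauchy--Schwarz inequality gives $\int\E|b_j|^3d\lm_Z\le C\epsilon$. Inserting these bounds in \eqref{eq:st}, we obtain
\begin{equation}\label{eq:st2}
\Bigl|\E[Q_i\psi(Q)]-\sum_j\cov(Q_i,Q_j)\E\partial_j\psi(Q)\Bigr|\le C\bigl(\epsilon+\omega(\epsilon)+\ell\bigr).
\end{equation}

\emph{Step 4: Interpolation.} Let $Q'\sim\mathrm N(0,\var Q)$ be independent of $Q$, and let $\varphi$ be a test function for $\dist$. For $t\in(0,1)$, put $\psi_i(x)=t^{-1/2}\E\,\partial_i\varphi(\sqrt t\,x+\sqrt{1-t}\,Q')$. Each $\psi_i$ is admissible in \eqref{eq:st2}. Gaussian integration by parts gives
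\[
\frac d{dt}\E\varphi(\sqrt t\,Q+\sqrt{1-t}\,Q')=\frac12\sum_i\Bigl(\E[Q_i\psi_i(Q)]-\sum_j\cov(Q_i,Q_j)\E\partial_j\psi_i(Q)\Bigr).
\]
Integrating over $t$ completes the proof.
\end{proof}

\subsection{Asymptotic normality}
\begin{proof}[Proof of Theorem \ref{th:AN}]
\emph{Step 1: Linearisation.} Put $F(\vt)=T^{-1/2}\partial_\vt g(\vt)\diag(\tau_0,\tau_1)^{-1/2}$ and $F=F(\vt_0)$. By \eqref{eq:cauchy}, \eqref{eq:g} and \eqref{eq:semi}, the first and second derivatives of $g_{hlj}$ are bounded by $C2^{-l-j}(\tau_0\tau_{j\wedge1})^{1/2}$. If the derivative involves $c$, then $\tau_0$ can be replaced by $\tau_1$ in the first factor. Hence
\[
\|F\|\le C,\qquad\|F(\vt)-F\|\le C\|\vt-\vt_0\| .
\]
Letting $\vt\to\vt_0$ in Proposition \ref{prop:ident} gives $F^\top F\succeq C^{-1}I$. In particular, $\overline F$ has rank two.

We have $D\Phi(u)=F(\vt)+\partial_\vt\xi(\vt)D_N^{-1}$ and $\|D_N^{-1}\|\le R\epsilon$. By \eqref{eq:path}, it follows that $\|D\Phi(u)-F\|\le C\epsilon\zeta$ on the segment from $0$ to $\hat u$. Thus
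\[
\|\Phi(\hat u)-\xi(\vt_0)-F\hat u\|\le C\epsilon\zeta^2 .
\]
If $\hat\vt$ is an interior point, then $D\Phi(\hat u)^\top\widetilde W\Phi(\hat u)=0$, and so $\|F^\top\widetilde W\Phi(\hat u)\|\le C\epsilon\zeta^2$. Let $\widetilde M=(F^\top\widetilde WF)^{-1}F^\top\widetilde W$, which has norm at most $C$. We obtain
\begin{equation}\label{eq:lin}
\|\hat u-Q\|\le C\epsilon\zeta^2,\qquad\text{where }Q=-\widetilde M\xi(\vt_0)=-D_NMf_N(\vt_0).
\end{equation}
If $\hat\vt$ lies on the boundary, then $1/K\le\|\hat\vt-\vt_0\|\le C\epsilon\zeta$. In that case $\|\hat u-Q\|\le C\zeta\le C\epsilon\zeta^2$, so \eqref{eq:lin} holds as well. Consequently $\E\|\hat u-Q\|\le C\epsilon$. Note that $\var Q=\Omega$.

\emph{Step 2: The linear term.} For $\iota=(h,l,j)$, put $p_\iota=2^{-l-j}$ and
\begin{align*}
A_\iota\bZ&=(n\kappa\tau_{j\wedge1})^{-1/2}(R^{-j}S^jZ_t)_{t\le n},\\
A_\iota'\bZ&=(N/n)^{1/2}\bigl(\gamma_l(S;\vt_0)Z_{t+h}-\gamma_h(S;\vt_0)Z_{t+l}\bigr)_{t\le n}.
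\end{align*}
Then $\xi_\iota(\vt_0)=p_\iota(A_\iota\bZ)^\top A_\iota'\bZ$. Uniformly in $\iota$, we have $\|A'_\iota\|\le C$, $\kappa\E\|A_\iota\bZ\|^2\le C$ and $\kappa\|A_\iota\|\le(nd_{j\wedge1})^{-1/2}\le C\epsilon$.

For $i=1,2$, form $A_i$ by stacking the matrices $p_\iota^{1/2}A_\iota$, and $A_i'$ by stacking the matrices $-p_\iota^{1/2}\widetilde M_{i\iota}A_\iota'$. Then $Q_i=(A_i\bZ)^\top A_i'\bZ$ has mean zero, and \eqref{eq:cond} holds because $\sum_\iota p_\iota\le2$. Theorem \ref{th:stein}, with $q=2$ and $U=0$, proves the result for deterministic $W$.

\emph{Step 3: The data-driven weight.} For $s\in(t\Delta,(t+1)\Delta]$, the kernel $k_t$ equals $G_{t+1}$. Hence, by \eqref{eq:exp} and \eqref{eq:semi},
\[
\tau_j\int_0^\infty\!\!\int_0^\Delta e^{-4\theta u}du\,\pi_{\alpha_0}(d\theta)\le\E\hat\tau_j\le C\tau_j .
\]
So $W=T(\E\hat\tau_0,\E\hat\tau_1)^{-1}$ satisfies Assumption \ref{as:W} with a constant $C$ in place of $K$. By \eqref{eq:mono}, the relative error $\varrho=\max_j|\hat\tau_j/\E\hat\tau_j-1|$ has $\E\varrho^2\le C\epsilon^2$.

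The arguments for \eqref{eq:path} and \eqref{eq:lin} are pathwise. On $\{\varrho\le1/2\}$ they therefore apply to $\widehat W$, and replacing $W$ by $\widehat W$ changes $\widetilde M$ by at most $C\varrho$. So $\|\hat u-Q\|\le C(\epsilon\zeta^2+\varrho\zeta)$ on this event, and the right-hand side has expectation at most $C\epsilon$. The complementary event has probability at most $C\epsilon$, and the test functions are bounded.
\end{proof}

\subsection{Information bounds}
\begin{proof}[Proof of Theorem \ref{th:lower}]
We first show that the Fisher information $\mathcal I$ of the Gaussian model satisfies
\begin{equation}\label{eq:fisher}
\mathcal I_{11}\le CN\bar d_0,\qquad\mathcal I_{22}\le CN\bar d_1\qquad\text{on }\Theta .
\end{equation}
Multiplying the data by $\sigma_L^{-1}$ replaces $\sigma_L^2$ by $I$ and $P$ by $\tilde P=\sigma_L^{-1}P\sigma_L$. The sample then has law $\mathrm N(0,\mathcal G\mathcal G^*)$. Here $\mathcal G:L^2(d\theta\,ds;\R^d)\to\R^{Nd}$ is the integral operator whose $t$th block has kernel
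\[
\mathcal G_t(\theta,s)=p_\alpha(\theta)^{1/2}e^{-\theta(t\Delta-s)(I+c\tilde P)}\mathbf 1_{\{s\le t\Delta\}} .
\]
This operator has an explicit right inverse $\mathcal R$. For $x=(x_1,\dots,x_N)$, set $x_0=0$ and
\[
(\mathcal Rx)(\theta,s)=\frac{\mathbf 1_{[1,2]}(\theta)}{\Delta\,p_\alpha(\theta)^{1/2}}\,e^{\theta(t\Delta-s)(I+c\tilde P)}\bigl(x_t-e^{-\theta\Delta(I+c\tilde P)}x_{t-1}\bigr)
\]
for $(t-1)\Delta<s\le t\Delta$ and $1\le t\le N$, and let $\mathcal Rx$ vanish elsewhere. A telescoping sum shows that $\mathcal G\mathcal Rx=x$. So $\mathcal V=\mathcal G\mathcal G^*$ is invertible. Since $\mathcal V^{-1/2}\mathcal G$ has norm one, $\|\mathcal V^{-1/2}x\|\le\|\mathcal Rx\|$.

Let a dot denote the derivative in one of the two parameters. The corresponding information is
\[
\tfrac12\bigl\|\mathcal V^{-1/2}(\dot{\mathcal G}\mathcal G^*+\mathcal G\dot{\mathcal G}^*)\mathcal V^{-1/2}\bigr\|_F^2\le2\|\mathcal V^{-1/2}\dot{\mathcal G}\|_F^2\le2\|\mathcal R\dot{\mathcal G}\|_F^2 .
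\]
We have $\dot{\mathcal G}_t(\theta,s)=\beta_j(\theta,t\Delta-s)\tilde P^j\mathcal G_t(\theta,s)$. For $\alpha$, $j=0$ and $\beta_0(\theta,u)=\frac12\partial_\alpha\log p_\alpha(\theta)$. For $c$, $j=1$ and $\beta_1(\theta,u)=-\theta u$. All matrices in the kernel of $\mathcal R\dot{\mathcal G}$ are functions of $\tilde P$, and
\[
\|a(\tilde P)\tilde P^j\|_F\le\|a\|_R\,\bar d_j^{1/2}\qquad\text{for }a\in\mathcal W .
\]
By \eqref{eq:exp}, the factors coming from $\mathcal R$ have bounded norm in $\mathcal W$, and therefore
\[
\|\mathcal R\dot{\mathcal G}\|_F^2\le CN\bar d_j\int_0^\infty\!\!\int_0^\infty\beta_j(\theta,u)^2e^{-2\eta\theta u}du\,p_\alpha(\theta)d\theta .
\]
The double integral is at most $C\int(1+\log^2\theta)\theta^{-1}p_\alpha(\theta)d\theta$, which is bounded because $\underline\alpha>1$. This proves \eqref{eq:fisher}.

(i) We use the van Trees inequality \cite{GL}. For a regular one-parameter family with information $\mathcal I$, and a smooth prior density $p$ vanishing at the ends of an interval, it bounds the Bayes quadratic risk of every estimator from below by $(\int\mathcal Ip+\int p'^2/p)^{-1}$. The squared-cosine prior on an interval of length $r$ has $\int p'^2/p<40r^{-2}$. Now apply \eqref{eq:fisher}.

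(ii) The components of $Q=-D_NMf_N(\vt_0)$ are fixed quadratic forms in $\bZ$. By \eqref{eq:cum}, $\Omega$ dominates the covariance matrix of the same forms in the Gaussian model with the same $\sigma_L^2$.

If the true parameter is $\vt$, the mean of $f_N(\vt_0)$ is given by \eqref{eq:g} with the opposite sign and with $V$ evaluated at $\vt$. Since $\rho_{hl}$ vanishes at $\vt=\vt_0$, the derivative of this mean at $\vt_0$ is $-\overline F$. So the mean of $Q$ has derivative $D_NM\overline F=D_N$. The Cram\'er--Rao inequality gives $\Omega\succeq D_N\mathcal I^{-1}D_N$. Finally, $\mathcal I\preceq2\diag(\mathcal I_{11},\mathcal I_{22})$, and \eqref{eq:fisher} applies.
\end{proof}

\subsection{The mean and variance of the L\'evy basis}
\begin{proof}[Proof of Theorem \ref{th:rest}]
By Proposition \ref{prop:eff}, $\kappa\asymp1$ and $(Nd_1)^{-1/2}\le CN^{-1/2}$. So $\sqrt ND_N^{-1}$ is bounded, and the vector $Q$ in \eqref{eq:lin} satisfies \eqref{eq:cond} with $\epsilon=N^{-1/2}$. We show that each appended entry equals, up to $o_P(1)$, a bounded linear combination of $Q$ and further statistics that satisfy \eqref{eq:cond} with this $\epsilon$ and have $\ell\to0$. The result then follows by applying Theorem \ref{th:stein} to all these statistics jointly. Put $u_i=H^{1/2}\mathbf e_i$, so that $\|u_i\|^2=H_{ii}\le\chi$.

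\emph{The variance.} By \eqref{eq:V},
\begin{align*}
\E\widehat B&=2V-r_1(S;\vt_0)V-Vr_1(S;\vt_0)^\top,\\
\Sigma_H&=(\alpha_0-1)(2V+c_0SV+c_0VS^\top).
\end{align*}
Left multiplication by $S$ commutes with right multiplication by $S^\top$. Hence $\Psi_{\vt_0}(\E\widehat B)=\sigma_L^2$. For fixed indices $i,i'$,
\[
\Psi_\vt(\widehat B)_{ii'}=\sum_{k,l}\lambda_{kl}(\vt)\frac1n\sum_{t\le n}Z_t^\top B_{kl}Z_t,\qquad B_{kl}=(S^k)^\top u_iu_{i'}^\top S^l .
\]
Here $\|B_{kl}\|_F\le\chi R^{k+l}$. By Lemma \ref{lem:inc}, the inner average has mean at most $CR^{k+l}$ in absolute value, and standard deviation at most $CR^{k+l}N^{-1/2}$. By Cauchy's estimates, $\lambda_{kl}$ and its first two derivatives are bounded by $CR_1^{-k-l}$.

It follows that $\vt\mapsto\Psi_\vt(\E\widehat B)_{ii'}$ has bounded first and second derivatives, and that $\sup_\vt\|\partial_\vt\Psi_\vt(\widehat B-\E\widehat B)_{ii'}\|=O_P(N^{-1/2})$. Taylor's formula and \eqref{eq:lin} give
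\[
\sqrt N(\hat\sigma_L^2-\sigma_L^2)_{ii'}=\sqrt N\,\Psi_{\vt_0}(\widehat B-\E\widehat B)_{ii'}+\partial_\vt\Psi_{\vt_0}(\E\widehat B)_{ii'}\sqrt ND_N^{-1}Q+o_P(1).
\]
Let $B=\sum_{k,l}\lambda_{kl}(\vt_0)B_{kl}$, so that $\|B\|_F\le C$. The first term on the right is the centred form with $A\bZ=n^{-1/2}(BZ_t)_{t\le n}$ and $A'\bZ=(N/n)^{1/2}(Z_t)_{t\le n}$. It satisfies \eqref{eq:cond}.

\emph{The mean.} The entry $\hat\mu_{L,i}$ is a polynomial in $\hat\vt$, $\overline X_i$ and $(P\overline X)_i$. By \eqref{eq:rows}, the entries of $\E\overline X=(\alpha_0-1)^{-1}(I+c_0P)^{-1}\mu_L$ and of $P\,\E\overline X$ are bounded. So it suffices to treat $U=\sqrt N(P^j(\overline X-\E\overline X))_i$ for $j=0,1$.

This variable is the centred integral of the row vector $w^\top=N^{-1/2}u_i^\top S^j\sum_{t=1}^NG_t$ against $H^{-1/2}\Lambda$. By \eqref{eq:exp},
\[
\|w(\theta,s)\|\le CN^{-1/2}(1+\theta^{-1}),\qquad\int\|w(\theta,s)\|\,ds\le CN^{1/2}\theta^{-1}.
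\]
Since $\alpha_0\ge2+1/K$, we get $\var U\le C\int(\theta^{-1}+\theta^{-2})\pi_{\alpha_0}(d\theta)\le C$.

The definition of $\kappa$ gives $\int|w^\top x|^p\nu_H(dx)\le C\|w\|^p$ for $p=2,4$, and hence for $p=3$. So $\int\varsigma(w^\top x)\nu_H(dx)\le C\varsigma(\|w\|)$. The contribution of $U$ to $\ell$ is therefore at most
\[
C\int(\theta^{-1}+\theta^{-2})\min\bigl\{1,N^{-1/2}(1+\theta^{-1})\bigr\}\pi_{\alpha_0}(d\theta)\le CN^{-1/(4K)},
\]
where we used $\min\{1,y\}\le y^{1/(2K)}$. This tends to zero.
\end{proof}

\end{document}
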